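\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathbf{Regret}}
\newcommand{\FL}{\mathbf{FairnessLoss}}

\title{Online Learning with Arbitrary Convex Fairness Constraints\\ from Yes-or-No Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits under individual fairness constraints when the learner has no model of the auditor. The auditor's notion of similarity is arbitrary, need not be a metric, and may change in every round. Her only feedback is one bit, which says whether some pair of individuals was treated unfairly by more than a tolerance $\tau$. For $k$ individuals per round, adversarial rewards, and any finite policy class $\Pi$, we give an algorithm whose regret to the best fair policy and whose number of unfair rounds are both $\tilde O(k\sqrt{T\log|\Pi|})$. The dependence on $1/\tau$ is polylogarithmic. More generally, the algorithm attains regret $R$ with $\tilde O(k^2T\log|\Pi|/R)$ unfair rounds, and we show that the dependence on $T$, $R$ and $\log|\Pi|$ is optimal up to logarithmic factors. The guarantee holds for every sequence of unknown convex constraints that contain a small known safe region, although each constraint is seen through just one membership query.
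\end{abstract}

\section{Introduction}

Definitions of fairness in machine learning protect either groups or individuals. The individual definition of Dwork et al.\ \cite{DHPRZ} makes the stronger promise: two people who are similar for the task at hand must be served with similar probability. It is also harder to use, because someone has to say how similar any two people are.

Gillen, Jung, Kearns and Roth \cite{GJKR} proposed to replace a written similarity metric by an auditor, who reviews decisions and objects to the unfair ones. They showed that a linear contextual bandit algorithm can have $\tilde O(\sqrt T)$ regret with few significant violations. Their auditor must use a fixed Mahalanobis distance, and must list every pair on which it is violated. They asked how much of this can be given up, and raised four possibilities:
\begin{enumerate}
\item the auditor reports only some of the violations;
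\item she says only whether there was a violation;
\item her judgments are not consistent with any metric;
\item her distance function lies in no known class, or is only approximately Mahalanobis.
\end{enumerate}

Bechavod, Jung and Wu \cite{BJW} and later work \cite{BR,Bec} addressed the first, third and fourth possibilities by competing with the best fair member of a policy class. These algorithms all need the auditor to name a violated pair. The pair gives a hyperplane separating the learner's decision from every fair one, and the learner moves along its normal. A bare objection gives no such direction. Nor can the learner find one by trial and error, since the next round brings new individuals and an unrelated constraint.

In this paper we allow all four relaxations at once. The learner knows nothing about the auditor's standard, except that it is convex and that she does not object to very small differences in treatment. She answers yes or no. We show that this suffices for $\sqrt T$ regret and $\sqrt T$ unfair rounds, with polynomial dependence on the number of individuals, and we determine how the two quantities trade off.

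\subsection{Our Results and Techniques}

In each of $T$ rounds the learner sees $k$ individuals, chooses a distribution $\pi^t$ over them, samples one, and observes that individual's reward. The auditor holds a hidden convex set $K^t$ of acceptable distributions and reveals whether $\pi^t\in K^t$. The main example is the set on which $|\pi_i-\pi_j|\le d^t_{ij}+\tau$ for all $i,j$, where the $d^t_{ij}\ge0$ are arbitrary.

\medskip\noindent\textbf{Theorem} (Informal): For every finite policy class $\Pi$ and every $R\ge\tilde\Omega(\sqrt{kT\log|\Pi|})$, there is an algorithm with the following guarantees, with high probability against an adaptive adversary.
\begin{enumerate}
\item (Learning) Its regret to the best policy that is acceptable in every round is at most $R$.
\item (Fairness) The auditor objects in at most $\tilde O(k^2T\log|\Pi|/R)$ rounds (Theorem \ref{thm:main}).
\end{enumerate}
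Conversely, once $k$ is at least logarithmic in $T$, regret $R$ can force $\tilde\Omega(T\log|\Pi|/R)$ objections, even with known rewards and one fixed pseudometric (Theorem \ref{thm:lower}).
\medskip

Every objection is counted, however small the violation, and the benchmark policy may lie on the boundary of $K^t$. The tolerance can be as small as $1/\mathrm{poly}(T)$ without changing the bounds. It cannot be zero (Remark \ref{rem:tol}).

In the linear setting of \cite{GJKR} we obtain $\tilde O(kd\sqrt T)$ regret and unfair rounds, against the best Mahalanobis distance that the auditor's judgments dominate (Corollary \ref{cor:mah}). We also allow a limited number of arbitrary verdicts (Corollary \ref{cor:bad}), and we treat the classification problem of \cite{BJW} (Appendix \ref{app:multi}). Like Exp4, our main algorithm keeps a weight for each policy. Appendix \ref{app:olo} gives an efficient reduction to online linear optimization, with weaker guarantees, for the case in which rewards are fully observed.

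The main difficulty is to decide which policies to blame for an objection. We use the fact that mixing an acceptable distribution into another acceptable one never causes an objection. Start from a nearly uniform distribution, and repeatedly mix in the recommendation of a random policy. The probability of an objection starts near zero, and a step taken by a fair policy cannot raise it. So if it rises, the average policy does measurably worse than every fair one. We construct a Gaussian version of this process in which one query, at a random time, estimates the contribution of every policy at once. The variance of the estimates is paid for by the same rise in the probability of an objection.

We first analyze a single round, in Section \ref{sec:round}. Section \ref{sec:full} combines this with reward estimation, and Section \ref{sec:lower} proves the lower bound.

\subsection{Additional Related Work}

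The closest work is the metric-free line \cite{BJW,BR,Bec}. With an auditor who names a pair, Bechavod \cite{Bec} obtains $O(\sqrt T)$ regret and $O(T^{3/4})$ violations when labels are revealed, and $O(T^{2/3})$ and $O(T^{5/6})$ under one-sided label feedback. Those algorithms are oracle-efficient and always deploy a mixture of hypotheses. Our main algorithm has neither property. Other approaches assume a known metric \cite{RY}, or ask numerical or comparison queries about distances \cite{KRR,Ilv}.

Online convex optimization with long-term constraints \cite{MJY,SV,Agg} assumes access to the constraint function, or to its values or gradients, possibly with noise. With revealed adversarial constraints, Sinha and Vaze \cite{SV} obtain $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ total magnitude of violation. Our phases are a discrete form of their exponentially growing penalty. Sridharan and Yoo \cite{SY} allow weak signals about a fixed constraint from a known class. Optimization from a membership oracle and a known inner ball is classical \cite{GLS,LSV}, but it makes many queries to one body. We make one query to each of $T$ bodies.

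Several of our tools come from the bandit literature. Scoring a point by the effect of moving the play toward it is the idea of the kernel method of Bubeck, Lee and Eldan \cite{BLE}. Gaussian estimates of first and second derivatives are used for convex losses in \cite{LG,BJLR}. Those results do not apply directly here, because the indicator of an objection is not convex. We also use a log-determinant potential as in \cite{APS}, the reward estimates of Exp4 \cite{ACFS}, and a high-probability argument in the style of Neu \cite{Neu}.

\section{Model and Preliminaries}

\subsection{Contextual Bandits}

Let $k,T\ge2$, and let $\Delta[k]$ be the set of distributions on $k$ individuals. We call its elements \emph{allocations}. A policy $h$ maps a tuple of contexts $x^t=(x^t_1,\dots,x^t_k)$ to an allocation $h(x^t)$. The learner is given a finite class $\Pi$ of policies. We assume that $\Pi$ contains the policy that is always uniform, adding it if necessary. Logarithms are natural, $\one$ is the all-ones vector, and $\|v\|_M=\sqrt{v^\top Mv}$.

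\subsection{Fairness Constraints and Feedback}

Fix a known tolerance $\tau\in(0,1]$.

\begin{definition}
A set $K\subseteq\Delta[k]$ is \emph{admissible} if it is closed and convex and contains every allocation $\pi$ with $\max_{i,j}|\pi_i-\pi_j|\le\tau$.
\end{definition}

For any numbers $d^t_{ij}\ge 0$, the individual fairness constraint
\begin{equation}\label{eq:lip}
K^t=\{\pi\in\Delta[k]:\ |\pi_i-\pi_j|\le d^t_{ij}+\tau\text{ for all }i,j\}
\end{equation}
is admissible. So is any intersection of admissible sets, as arises when each member of a panel has a veto.

Round $t$ proceeds as follows.
\begin{enumerate}
\item An adversary who knows the past chooses contexts $x^t$, mean rewards $\bar r^t\in[0,1]^k$, and an admissible set $K^t$. The learner sees only $x^t$.
\item The learner chooses an allocation $\pi^t$, possibly at random, and draws $i^t\sim\pi^t$.
\item The learner observes a reward $r^t\in[0,1]$ with conditional mean $\bar r^t_{i^t}$, and the bit $\mathbb{I}[\pi^t\notin K^t]$.
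\end{enumerate}
The auditor's standard for a round is thus fixed before she sees that round's allocation, and it is applied to the allocation actually chosen. The fairness loss is
$$\FL=|\{t\le T:\pi^t\notin K^t\}|.$$

\subsection{Regret to the Best Fair Policy}

\begin{definition}
A policy $h$ is \emph{fair} if $h(x^t)\in K^t$ for all $t\le T$. The regret is
$$\Reg=\max_{h\in\Pi\text{ fair}}\ \sum_{t=1}^T\ip{\bar r^t}{h(x^t)-\pi^t}.$$
\end{definition}

The uniform policy is always fair, so the maximum exists.

\subsection{The Cone of Acceptable Allocations}

It is convenient to work with unnormalized allocations. For an admissible $K$, let
$$\mathcal C(K)=\{S\in(0,\infty)^k:\ S/\|S\|_1\in K\}.$$
Normalizing $S+\lambda a$ gives a mixture of $S/\|S\|_1$ and $a$. Hence
\begin{equation}\label{eq:cone}
S\in\mathcal C(K),\quad a\in K,\quad \lambda\ge0\quad\Longrightarrow\quad S+\lambda a\in\mathcal C(K).
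\end{equation}
This is the only way in which we use convexity.

\section{Warmup: A Single Round}\label{sec:round}

In this section we fix one round and ignore reward feedback. Each policy $h$ recommends an allocation $a_h$, the learner has a distribution $q$ over policies, and the admissible set $K$ is unknown. Let $\mu=\sum_hq_ha_h$.

\subsection{Outline of the Solution}

We will choose a random allocation $\pi$ and turn the auditor's bit into a penalty $\ell_h$ for each policy. We need three properties.
\begin{enumerate}
\item A policy with $a_h\in K$ has nonpositive expected penalty (Lemma \ref{lem:fair}).
\item The expected average penalty under $q$, even after subtracting a second-moment term, is at least proportional to the probability of an objection (Lemma \ref{lem:gain}).
\item The allocation $\pi$ earns nearly as much as $\mu$ (Lemma \ref{lem:bias}).
\end{enumerate}

We draw $\pi$ from a path of Gaussians that starts inside $\mathcal C(K)$. Along the path, policy $h$ contributes drift and variance in the direction $a_h$. The effect of a step can be estimated from one sample only if the step is short compared with the current covariance, so we shorten long steps. A shortened step makes the determinant of the covariance grow quickly. This limits the total amount of shortening, and it is why $\tau$ enters only through its logarithm.

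\subsection{The Sampler}

The sampler has an integer parameter $N\ge1$. Define
\begin{gather*}
G=\sqrt{2\log(kT)},\qquad \sigma=\frac{\tau}{4kG},\qquad D=k\log\Big(1+\frac N{k\sigma^2}\Big),\\
B=N(3+9G^2D),\qquad \kappa=\frac{(1+2G^2D)\log(1+N)}N .
\end{gather*}
We have $G>1.6$. A standard Gaussian $g$, whose density we denote by $\phi$, satisfies $\Pr[|g|>G]\le e^{-G^2/2}=1/(kT)$.

\paragraph{The path.} Let $m_0=\one/k$ and $C_0=\sigma^2\mathrm{Id}$. For $n=0,\dots,N-1$, put
$$c_{n,h}=\min\Big\{1,\frac1{G\|a_h\|_{C_n^{-1}}}\Big\},\qquad v_{n,h}=c_{n,h}a_h,$$
and for $s\in[n,n+1]$ put
$$m_s=m_n+(s-n)\sum_hq_hv_{n,h},\qquad C_s=C_n+(s-n)\sum_hq_hv_{n,h}v_{n,h}^\top .$$
Let $\Psi(s)=\log\det C_s-\log\det C_0$. When $s$ is understood, we write $c_h$ and $v_h$ for the values at $n=\lfloor s\rfloor$, and $u_h=C_s^{-1/2}v_h$.

\paragraph{The allocation.} Draw $s$ uniformly from $[0,N)$ and, independently, $\xi\sim\mathcal N(0,\mathrm{Id})$. Let $S=m_s+C_s^{1/2}\xi$. If every coordinate of $S$ is positive, play $\pi=S/\|S\|_1$ and let $f$ be the auditor's bit. Otherwise play the uniform allocation and set $f=1$. In both cases $f=\mathbb I[S\notin\mathcal C(K)]$. We call the round \emph{flagged} if $f=1$. Every unfair round is flagged.

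\paragraph{The penalties.} Let $g_h=\ip{u_h}{\xi}/\|u_h\|_2$, which is a standard Gaussian given $s$. Define
\begin{gather*}
Y_h=\|u_h\|_2\,g_h+\tfrac12\|u_h\|_2^2(g_h^2-1),\qquad \tilde Y_h=Y_h\,\mathbb I[|g_h|\le G],\\
b(s)=\frac{1-s/N}{3+9G^2\Psi(s)},\qquad \ell_h=b(s)\,f\,\tilde Y_h .
\end{gather*}

\subsection{Guarantees of the Sampler}

We start with deterministic properties of the path. Derivatives are taken at non-integer $s$.

\begin{lemma}\label{lem:path}
For all $s\in[0,N)$:
\begin{enumerate}
\item[(a)] $\|u_h\|_2\le1/G$, \ $\Psi'(s)=\sum_hq_h\|u_h\|_2^2$, \ and $0\le\Psi(s)\le D$;
\item[(b)] $m_s=\one/k+s\mu-\chi_s$ for a vector $\chi_s\ge0$ with $\|\chi_s\|_1\le2G^2D$;
\item[(c)] $\sqrt{(C_s)_{ii}}\le m_{s,i}/(2G)$ for every $i$;
\item[(d)] $w^\top C_sw\le\|m_s\|_1$ whenever $\|w\|_\infty\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=\lfloor s\rfloor$. By construction $\|v_h\|_{C_n^{-1}}\le1/G$, so $v_hv_h^\top\preceq G^{-2}C_n$ and $C_n\preceq C_s\preceq2C_n$.

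(a) The first claim follows from $C_s\succeq C_n$, and the second from $\Psi'=\mathrm{tr}(C_s^{-1}C_s')$. Since $\|v_h\|_2\le1$, we have $\det C_s\le(\mathrm{tr}\,C_s/k)^k\le(\sigma^2+N/k)^k$. This gives the third.

(b) Take $\chi_s=\int_0^s\sum_hq_h(1-c_h)a_h$. If $c_h<1$, then $\|v_h\|_{C_n^{-1}}=1/G$, so $\|u_h\|_2^2\ge1/(2G^2)$. Therefore $\sum_hq_h(1-c_h)\le2G^2\Psi'$, and we integrate.

(c) By Cauchy--Schwarz, $0\le v_{h,i}\le\sqrt{(C_s)_{ii}}\,\|u_h\|_2\le\sqrt{(C_s)_{ii}}/G$. Hence
$$(C_s')_{ii}=\sum_hq_hv_{h,i}^2\le\sqrt{(C_s)_{ii}}\;m'_{s,i}/G.$$
So the derivative of $\sqrt{(C_s)_{ii}}$ is at most $m'_{s,i}/(2G)$. The claim holds at $s=0$ because $\sigma\le1/(2kG)$.

(d) At $s=0$ we have $w^\top C_0w\le k\sigma^2\le1$. For the increments, $\ip w{v_h}^2\le c_h^2\le c_h=\|v_h\|_1$.
\end{proof}

Part (a) and $0\le b\le1/3$ give
\begin{equation}\label{eq:range}
|\tilde Y_h|\le\tfrac32G\|u_h\|_2\le\tfrac32,\qquad |\ell_h|\le\tfrac12 .
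\end{equation}

Next we show that an acceptable recommendation is not penalized in expectation.

\begin{lemma}\label{lem:fair}
If $a_h\in K$, then $\E[\ell_h]\le0$.
\end{lemma}

\begin{proof}
Condition on $s$ and on the component of $\xi$ orthogonal to $u_h$, and write $u=\|u_h\|_2$. Then $g_h$ is still a standard Gaussian, and $S$ is a fixed vector plus $g_h\,c_ha_h/u$. By \eqref{eq:cone}, $f$ is a nonincreasing function of $g_h$. So for some $g_0\in[-G,G]$, the conditional mean of $f\tilde Y_h$ equals
$$\int_{-G}^{g_0}\Big(ug+\frac{u^2}2(g^2-1)\Big)\phi(g)\,dg
=u\Big[\phi(G)\Big(1-\frac{uG}2\Big)-\phi(g_0)\Big(1+\frac{ug_0}2\Big)\Big].$$
This is nonpositive, since $\phi(g_0)\ge\phi(G)$ and $1+ug_0/2\ge1-uG/2>0$.
\end{proof}

The following lemma is the main step. The weight $b(s)$ was chosen so that its rate of decrease cancels the second moment of the penalties.

\begin{lemma}\label{lem:gain}
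$$\E\Big[\sum_hq_h(\ell_h-4\ell_h^2)\Big]\ \ge\ \frac{\Pr[f=1]}B-\frac1T .$$
\end{lemma}

\begin{proof}
Let $\rho(s)$ be the mass that $\mathcal N(m_s,C_s)$ puts outside $\mathcal C(K)$. This function is continuous and piecewise smooth, and $\Pr[f=1]=\frac1N\int_0^N\rho$.

If $s=0$ and $\|\xi\|_\infty\le G$, every $S_i$ is within $\tau/(4k)$ of $1/k$. Then $\|S\|_1\ge3/4$, and the coordinates of $S/\|S\|_1$ differ by at most $\tau$. Since $K$ is admissible,
\begin{equation}\label{eq:start}
\rho(0)\le1/T.
\end{equation}

Differentiate the logarithm of the density of $\mathcal N(m_s,C_s)$ with respect to $s$, and evaluate at $S=m_s+C_s^{1/2}\xi$. The result is
$$\ip{C_s^{-1/2}m_s'}{\xi}+\tfrac12\xi^\top C_s^{-1/2}C_s'C_s^{-1/2}\xi-\tfrac12\mathrm{tr}(C_s^{-1}C_s')=\sum_hq_hY_h .$$
Hence $\rho'(s)=\E[f\sum_hq_hY_h\mid s]$. Truncation changes this very little:
$$\E\big[|Y_h-\tilde Y_h|\ \big|\ s\big]\le2\|u_h\|_2\,\phi(G)+\|u_h\|_2^2\,G\phi(G)\le\frac{3\phi(G)}G\le\frac1T .$$
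By \eqref{eq:range} and Lemma \ref{lem:path}(a), $4\sum_hq_h\ell_h^2\le9G^2b^2\Psi'f$. Therefore
$$\E\Big[\sum_hq_h(\ell_h-4\ell_h^2)\ \Big|\ s\Big]\ge b\rho'-9G^2b^2\Psi'\rho-\frac1{3T}.$$
Average over $s$ and integrate the first term by parts. Using $b(0)=1/3$, $b(N)=0$ and \eqref{eq:start},
$$\E\Big[\sum_hq_h(\ell_h-4\ell_h^2)\Big]\ge\frac1N\int_0^N\rho\,\big(-b'-9G^2b^2\Psi'\big)\,ds-\frac1T .$$
Finally, since $\Psi\le D$ and $1-s/N\ge(1-s/N)^2$,
$$-b'=\frac1{N(3+9G^2\Psi)}+\frac{(1-s/N)\,9G^2\Psi'}{(3+9G^2\Psi)^2}\ \ge\ \frac1B+9G^2b^2\Psi'.$$
Substituting this into the integral proves the lemma.
\end{proof}

It remains to bound the cost of playing $\pi$ in place of $\mu$. The fluctuations of $\pi$ can be of order $1/\sqrt s$, but they cancel to first order.

\begin{lemma}\label{lem:bias}
For every $y\in[0,1]^k$,
$$\E\ip y\pi\le\ip y\mu+3\kappa+\frac1T,\qquad\text{and}\qquad\E\sum_i(\mu_i-3\pi_i)_+\le\kappa+\frac1T .$$
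\end{lemma}

\begin{proof}
Let $\kappa_s=(1+2G^2D)/(1+s)$, whose average over $s$ is $\kappa$. It suffices to prove both claims conditionally on $s$, with $\kappa_s$ in place of $\kappa$.

Put $M=\|m_s\|_1$ and $\nu=m_s/M$. By Lemma \ref{lem:path}(b) and $m_s\ge m_0$,
$$1+s\ \ge\ M\ \ge\ \max\{1,\,1+s-2G^2D\}\ \ge\ 1/\kappa_s .$$
Coordinatewise, $\mu-\nu\le\mu-m_s/(1+s)\le(\mu+\chi_s)/(1+s)$. Thus $\sum_i(\mu_i-\nu_i)_+\le\kappa_s$. Both $\mu$ and $\nu$ are distributions, so also $\ip y{\nu-\mu}\le\kappa_s$.

Let $z=S-m_s$, and let $\mathcal E$ be the event that $|z_i|\le m_{s,i}/2$ for all $i$. By Lemma \ref{lem:path}(c), $\Pr[\mathcal E]\ge1-1/T$. On $\mathcal E$ we have $\pi=S/\|S\|_1\ge\nu/3$, which proves the second claim.

For the first, let $w=y-\ip y\nu\one$, so that $\|w\|_\infty\le1$ and $\ip w{m_s}=0$. On $\mathcal E$,
$$\ip y{\pi-\nu}=\frac{\ip wz}{M+\ip\one z}=\frac{\ip wz}M-\frac{\ip wz\ip\one z}{M(M+\ip\one z)} .$$
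The first term integrates to zero over $\mathcal E$, because $\mathcal E$ is symmetric under $z\mapsto-z$. The second has absolute value at most $2|\ip wz\ip\one z|/M^2$. By Cauchy--Schwarz and Lemma \ref{lem:path}(d), this has mean at most $2/M\le2\kappa_s$. The complement of $\mathcal E$ contributes at most $1/T$.
\end{proof}

\section{The Full Algorithm}\label{sec:full}

\subsection{Outline of the Solution}

We run multiplicative weights on the sum of the fairness penalty and $\eta$ times an estimated loss. This bounds a weighted sum of the regret and the number of flags (Lemma \ref{lem:phase}). That alone does not bound the number of flags, since unfair play can make the regret negative. We therefore restart with half the value of $\eta$ whenever the flags reach a quota. Each completed phase certifies negative regret. The certified amount doubles from phase to phase, so there are only logarithmically many phases, and the earlier phases pay for the slower learning of the last.

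\subsection{The Algorithm}

The inputs are a target regret $R$ and a failure probability $\delta\in(0,1)$. Let $\Lambda=\log(4T|\Pi|/\delta)$, and let $N$ be the least positive integer for which $\kappa\le R/(56T)$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} For phases $j=0,1,\dots$, set $\eta=\eta_j=2^{-j}\cdot14\Lambda/R$ and reset $q$ to the uniform distribution on $\Pi$. Repeat the following until the phase contains $\lceil28B\Lambda\rceil$ flagged rounds, or the horizon is reached.
\begin{enumerate}
\item Receive $x^t$. Let $a_h=h(x^t)$ and $\mu=\sum_hq_ha_h$.
\item Play the sampler's allocation $\pi$, and compute $f$ and the penalties $\ell_h$.
\item With $i\sim\pi$ the chosen individual and $r$ the observed reward, set
$$\hat y_h=\frac{(1-r)\,a_{h,i}}{\max\{\pi_i,\mu_i/3\}},\qquad e_h=1+\ell_h+\eta\hat y_h,\qquad Z=\sum_h\frac{q_h}{e_h}.$$
\item Replace each $q_h$ by $q_h/(e_hZ)$.
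\end{enumerate}
\end{minipage}}
\end{center}

By \eqref{eq:range}, $e_h\ge1/2$, so the update is well defined. A round takes $O(N(k^2|\Pi|+k^3))$ arithmetic operations. Throughout the analysis we assume
\begin{equation}\label{eq:R}
50\sqrt{kT\Lambda}\le R\le T .
\end{equation}
Together with the choice of $N$, this gives, in every phase,
\begin{equation}\label{eq:eta}
\eta\le1,\qquad4\eta\kappa T\le\Lambda,\qquad12\eta^2kT\le\Lambda .
\end{equation}
We write $\E_t$ for expectation given the past and the adversary's choices in round $t$. Let $y^t=\one-\bar r^t$, $\bar\pi^t=\E_t[\pi^t]$ and $p^t=\E_t[f^t]$. We drop the superscript within a round.

\begin{lemma}\label{lem:step}
In every round, $\E_t[e_h]\le1+\eta\ip y{a_h}$ for each $h$ with $a_h\in K^t$, and
$$\E_t[Z]\le1-\eta\ip y{\bar\pi}-\frac pB+4\eta\kappa+12\eta^2k+\frac3T .$$
\end{lemma}

\begin{proof}
Given $\pi$, the mean of $\hat y_h$ is $\sum_i\pi_iy_ia_{h,i}/\max\{\pi_i,\mu_i/3\}\le\ip y{a_h}$. With Lemma \ref{lem:fair}, this proves the first claim.

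Averaging the same formula over $q$, and applying both parts of Lemma \ref{lem:bias},
$$\E_t\sum_hq_h\hat y_h=\E_t\sum_iy_i\min\{\mu_i,3\pi_i\}\ge\ip y\mu-\kappa-\frac1T\ge\ip y{\bar\pi}-4\kappa-\frac2T .$$
Since $\sum_hq_ha_{h,i}^2\le\mu_i$,
$$\E_t\sum_hq_h\hat y_h^2\le\E_t\sum_i\frac{\pi_i\mu_i}{\max\{\pi_i,\mu_i/3\}^2}\le3k .$$
For $z\ge-1/2$ we have $1/(1+z)\le1-z+2z^2$. Hence
$$Z\le1-\sum_hq_h(\ell_h-4\ell_h^2)-\eta\sum_hq_h\hat y_h+4\eta^2\sum_hq_h\hat y_h^2 .$$
Take expectations and apply Lemma \ref{lem:gain}.
\end{proof}

We now sum over a phase. Let $F_j$ be the number of flags in phase $j$, and let $R_j(h)$ be the sum of $\ip{\bar r^t}{h(x^t)-\bar\pi^t}$ over its rounds.

\begin{lemma}\label{lem:phase}
With probability at least $1-3\delta/4$, every phase $j$ and every fair policy $h$ satisfy
$$\eta_jR_j(h)+\frac{F_j}{2B}\le7\Lambda .$$
\end{lemma}

\begin{proof}
Fix $j$. By Lemma \ref{lem:step} and $1+z\le\exp(z)$, each of the following $|\Pi|+2$ nonnegative variables has conditional mean at most $1$:
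\begin{gather*}
\mathbb I[a_h\in K^t]\;e_h\exp(-\eta\ip y{a_h})\quad(h\in\Pi),\\
Z\exp\big(\eta\ip y{\bar\pi}+p/B-4\eta\kappa-12\eta^2k-3/T\big),\qquad\exp(f-2p).
\end{gather*}
Whether a round belongs to phase $j$ is determined by earlier rounds. So the product of any one of these variables over the phase has mean at most $1$, and exceeds $\exp(\Lambda)$ with probability at most $\exp(-\Lambda)$. There are at most $T$ phases. With probability at least $1-3\delta/4$, then, none of the products exceeds $\exp(\Lambda)$.

Assume this event and let $h$ be fair. Sums and products below run over phase $j$. The update rule gives $\prod_tZ^t=|\Pi|^{-1}\sum_{h'}\prod_t(1/e^t_{h'})$. Keeping only the term of $h$,
$$\log\prod_tZ^t\ge-\log|\Pi|-\Lambda-\eta\sum_t\ip{y^t}{a^t_h}.$$
On the other hand, by \eqref{eq:eta},
$$\log\prod_tZ^t\le\Lambda-\eta\sum_t\ip{y^t}{\bar\pi^t}-\frac1B\sum_tp^t+2\Lambda+3 .$$
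Since $\ip y{\bar\pi-a_h}=\ip{\bar r}{a_h-\bar\pi}$ and $\log|\Pi|\le\Lambda$, we obtain $\eta R_j(h)+\frac1B\sum_tp^t\le5\Lambda+3$. The last product gives $F_j\le2\sum_tp^t+\Lambda$. The lemma follows because $B\ge3$ and $\Lambda\ge2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $R$ satisfy \eqref{eq:R}. Against every adaptive adversary, with probability at least $1-\delta$, Algorithm 1 has
$$\Reg\le R\qquad\text{and}\qquad\FL=O\Big(\frac{k^2\,T\,\Lambda}R\,\log^6\frac{kT}\tau\Big).$$
In particular, both can be made $\tilde O(k\sqrt{T\log|\Pi|})$ at once.
\end{theorem}

\begin{proof}
Assume the event of Lemma \ref{lem:phase}, and let $h$ be fair. Every phase has $R_j(h)\le7\Lambda/\eta_j=2^jR/2$. A phase that reaches its quota has $F_j/(2B)\ge14\Lambda$, and hence $R_j(h)\le-2^jR/2$. If the last phase is $J$, then
$$\sum_{j=0}^JR_j(h)\le\frac R2\Big(2^J-\sum_{j<J}2^j\Big)=\frac R2 .$$
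By the Azuma--Hoeffding inequality, $\sum_t\ip{\bar r^t}{\bar\pi^t-\pi^t}\le\sqrt{2T\Lambda}\le R/2$ except with probability $\exp(-\Lambda)\le\delta/4$. This proves the regret bound.

Now take $h$ to be the uniform policy. Since $R_j(h)\ge-T$, phase $j$ can reach its quota only if $2^j\le2T/R$. There are therefore $O(\log T)$ phases, and $\FL=O(B\Lambda\log T)$.

It remains to bound $B$. Let $L=\log(kT/\tau)$, so that $G^2=O(L)$. For any value of $N$ we have $D=O(k(L+\log N))$ and $\kappa=O(kL(L+\log N)^2/N)$. A sufficiently large constant multiple of $kL^3T/R$ thus satisfies $\kappa\le R/(56T)$. Hence $N=O(kL^3T/R)$, $D=O(kL)$, and $B=O(k^2L^5T/R)$.

For the last statement take $R=50k\sqrt{T\Lambda}$. If this exceeds $T$, always playing the uniform allocation suffices.
\end{proof}

\subsection{Consequences}

We first return to the linear setting of \cite{GJKR}, with bounded rewards. Contexts and an unknown vector $\theta$ lie in the unit ball of $\R^d$. Individual $i$ yields a reward in $[-1,1]$ with mean $\ip\theta{x^t_i}$. Allocations have total mass at most $1$, and serving nobody yields $0$. The auditor enforces the inequalities in \eqref{eq:lip}, with arbitrary $d^t_{ij}\ge 0$.

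For a $d\times d$ matrix $A$, let $\mathrm{OPT}^t(A)$ be the largest expected reward in round $t$ subject to $|\pi_i-\pi_j|\le\|A(x^t_i-x^t_j)\|_2$ for all $i,j$. Given a known bound $W$, call $A$ \emph{conservative} if $\|A\|_F\le W$ and $\|A(x_i^t-x_j^t)\|_2\le d^t_{ij}$ for all $t,i,j$.

\begin{corollary}\label{cor:mah}
There is an algorithm using one bit per round that, with probability at least $1-\delta$, has $\tilde O(kd\sqrt T)$ unfair rounds and satisfies, for every conservative $A$,
$$\sum_t\sum_i\pi^t_i\ip\theta{x^t_i}\ \ge\ \sum_t\mathrm{OPT}^t(A)-\tilde O(kd\sqrt T).$$
The hidden factors are polylogarithmic in $k$, $T$, $W$, $1/\tau$ and $1/\delta$.
\end{corollary}

\begin{proof}
Treat serving nobody as an extra action on which there are no constraints, and rescale rewards to $[0,1]$. The acceptable sets are admissible in $\Delta[k+1]$.

Take a $(\tau/4)$-net of the matrices with $\|A\|_F\le W$, and a $(1/T)$-net of the unit ball. For each pair $(A',\theta')$ of net points, include the policy that maximizes $\sum_i\pi_i\ip{\theta'}{x_i}$ subject to $|\pi_i-\pi_j|\le\|A'(x_i-x_j)\|_2+\tau/2$. Then $\log|\Pi|=O(d^2\log((1+W)T/\tau))$.

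Let $A$ be conservative, and let $(A',\theta')$ be the pair nearest to $(A,\theta)$. Since $\|x_i-x_j\|_2\le2$, the right side of each constraint lies between $\|A(x_i-x_j)\|_2$ and $\|A(x_i-x_j)\|_2+\tau$. This policy is therefore fair, and it earns at least $\mathrm{OPT}^t(A)-2/T$ in each round. Apply Theorem \ref{thm:main}.
\end{proof}

When the auditor's distance is Mahalanobis, this is the benchmark of \cite{GJKR}. Suppose instead that it lies between $\|A(x_i-x_j)\|_2$ and $\alpha\|A(x_i-x_j)\|_2$ for an unknown $\alpha\ge1$. Dividing an allocation by $\alpha$ shows that $\mathrm{OPT}^t(A)$ is at least a $1/\alpha$ fraction of the optimum under the true distance.

We can also allow the auditor to be erratic on some rounds.

\begin{corollary}\label{cor:bad}
Let $\Gamma$ be known, and suppose that in at most $\Gamma$ rounds $K^t$ is an arbitrary measurable set. Then Theorem \ref{thm:main} holds with $\Lambda+\Gamma$ in place of $\Lambda$ throughout, and the regret bound applies to every $h\in\Pi$ with $h(x^t)\notin K^t$ in at most $\Gamma$ rounds.
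\end{corollary}

\begin{proof}
Lemma \ref{lem:bias} and \eqref{eq:range} do not depend on $K^t$. If $K^t$ is inadmissible or $a_h\notin K^t$, the first bound of Lemma \ref{lem:step} therefore holds with an extra $1/2$. If $K^t$ is inadmissible, the second holds with an extra $2$, because $\ell_h-4\ell_h^2\ge-3/2\ge p/B-2$.

In the proof of Lemma \ref{lem:phase}, drop the indicator, and multiply the corresponding variables by $\exp(-1/2)$ and $\exp(-2)$ in those rounds. This adds at most $3\Gamma$ to the final inequality. The new parameters add $2\Gamma$ more, through \eqref{eq:eta}. The lemma thus holds with right side $7(\Lambda+\Gamma)$ for all the stated policies, including the uniform one. The rest of the proof is unchanged.
\end{proof}

\section{A Lower Bound}\label{sec:lower}

The algorithm of \cite{GJKR} makes only logarithmically many significant violations. We now show that nothing similar is possible in our model. The constraint will bind only on rare rounds, which the learner cannot recognize in advance, and the learner can find out about it only by giving up reward in one of those rounds.

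\begin{theorem}\label{thm:lower}
Let $k\ge4\log_2(4T)$ be a multiple of $4$, let $\tau\le1/(5k)$, and let $n$ divide $T$. There is a class with $|\Pi|=(4T)^n+1$ for which the following holds whenever $n\le R\le T/80$. Any algorithm with $\E[\Reg]\le R$ on every instance has, on some instance,
$$\E[\FL]\ \ge\ \frac{nT}{160R}\ =\ \Omega\Big(\frac{T\log|\Pi|}{R\log T}\Big).$$
In that instance the rewards are known, and the constraints have the form \eqref{eq:lip} for one fixed pseudometric.
\end{theorem}

\begin{proof}
The context of individual $i$ in round $t$ is just the label $(t,i)$. The first $k/2$ individuals always have reward $1$, and the others have reward $0$. Choose a family of $4T$ distinct subsets of $[k/2]$, each of size $k/4$. This is possible because $\binom{k/2}{k/4}\ge2^{k/4}$. Divide time into $n$ equal blocks. Apart from the uniform policy, a policy selects one set of the family for each block, and allocates uniformly on that set.

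For each block, independently, draw a hidden set $I$ uniformly from the family. Make each round \emph{active} independently with probability $\gamma=n/(40R)$. Two individuals of the same active round are at distance $0$ if both are in $I$ or both are outside it. All other pairs of distinct individuals are at distance $1$. This defines a pseudometric. The policy that selects the hidden sets is fair, and earns $1$ in every round.

Call an allocation \emph{cautious} if it earns less than $0.9$. The expected number of cautious rounds is at most $10R$. Say that $\pi$ \emph{guesses} $I$ if $\{i:\pi_i>1/k\}=I$.

We claim that an allocation accepted in an active round is cautious or guesses $I$. If it is not cautious, some individual of reward $0$ has probability at most $0.2/k$. Everyone outside $I$ then has probability at most $0.4/k$, for a total of at most $0.3$. So some member of $I$ has probability at least $2.8/k$, and all members have at least $2.6/k$. This proves the claim.

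Fix a block $\beta$. Call a round \emph{revealing} if it is active and the allocation is cautious or guesses $I$. Let $P_\beta$ be the probability that the block has a revealing round. Before the first such round, the auditor objects exactly in the active rounds. Up to and including it, the learner therefore plays as it would in a fictitious run in which the feedback in this block is the indicator of activity. That run is independent of $I$, so it guesses $I$ with probability at most $T/(4T)$. Also, whether a round is active is independent of the allocation played in it. Hence
$$P_\beta\le\tfrac14+\gamma\,\E[\text{number of cautious rounds in block }\beta],$$
and $\sum_\beta P_\beta\le n/4+10\gamma R=n/2$.

A given round of the block is active, and has no revealing round before it, with probability at least $\gamma(1-P_\beta)$. All such rounds are unfair, except possibly the first revealing one. Summing over blocks,
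$$\E[\FL]\ge\sum_\beta\Big(\frac{\gamma T}n(1-P_\beta)-P_\beta\Big)\ge\frac{\gamma T}2-\frac n2\ge\frac{\gamma T}4,$$
where the last step uses $R\le T/80$. Some realization of the instance attains this average.
\end{proof}

\begin{remark}\label{rem:tol}
The same construction shows why we need $\tau>0$. Let $\tau=0$, use a single block with every round active, and draw $I$ from all subsets of $[k/2]$ of size $k/4$. An accepted allocation is either uniform, with regret $1/2$, or has $I$ as its smaller level set. Compare with a fictitious run that rejects every non-uniform allocation. With probability at least $1-T2^{-k/4}$ the two runs agree, and then $\Reg+\FL\ge T/2$. So without tolerance, no bound that is polynomial in $k$ can have order $\sqrt T$.
\end{remark}

\section{Conclusion and Future Directions}

A learner can compete with the best individually fair policy without a metric, without a class of candidate metrics, and without being told who was wronged. In this setting the best possible product of regret and unfair rounds is $T\log|\Pi|$, up to logarithmic factors and a factor of at most $k^2$.

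Several questions remain. What is the right power of $k$? Can the full guarantee of Theorem \ref{thm:main} be obtained from an optimization oracle for $\Pi$? The algorithm of Corollary \ref{cor:mah} enumerates a net, so its running time is exponential in $d^2$. Finally, the pseudometric in Theorem \ref{thm:lower} is high-dimensional, so that theorem does not settle the best number of violations when the auditor is known to use a low-dimensional metric.

\appendix

\section{Generalization to Multiple Actions}\label{app:multi}

In classification, any number of the $k$ individuals may be accepted. After seeing the contexts, the learner announces acceptance probabilities $p\in[0,1]^k$. Labels $\lambda\in\{0,1\}^k$, fixed at the start of the round, are then revealed, and the loss is $\frac1k\sum_i|p_i-\lambda_i|$. The auditor says only whether some pair has $|p_i-p_j|>d^t_{ij}+\alpha$, where $\alpha\in(0,1]$. As in \cite{BJW}, the benchmark is the best mixture over a finite class $\mathcal H$ of classifiers that meets all the constraints with $\alpha-\epsilon$ in place of $\alpha$, for a given $\epsilon\in(0,\alpha]$.

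\begin{corollary}
There is an algorithm whose regret and number of unfair rounds are both $\tilde O(k\sqrt{T\log|\mathcal H|}/\epsilon)$, with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Represent $p$ by $\pi=(p/k,\,1-\|p\|_1/k)\in\Delta[k+1]$, and take $\bar r=(\lambda,1/2)$. The loss of $p$ is a constant minus $2\ip{\bar r}\pi$. The image of the acceptable vectors $p$ is admissible with $\tau=\alpha/(k(k+1))$. Indeed, if the coordinates of $\pi$ differ by at most $\tau$, then $k\pi_i\le1$ and $k|\pi_i-\pi_j|\le\alpha$.

Run Algorithm 1, simulating its reward feedback from the labels. If it proposes $\pi$ with $\pi_i>1/k$ for some $i\le k$, report an objection to it and announce $p=0$. Such rounds count toward its fairness loss, and each adds $O(1)$ to the regret.

Let $\Pi$ consist of the averages of $n$ members of $\mathcal H$, together with the uniform policy. Given the realized sequence, draw $n$ classifiers independently from the benchmark mixture. By Hoeffding's inequality, for a suitable $n=O(\epsilon^{-2}\log(kT))$, their average is within $\epsilon/2$ of the mixture on all $kT$ individuals, except with probability less than $1/(T+1)$. By Markov's inequality, its total loss exceeds that of the mixture by less than $1$ with probability at least $1/(T+1)$. Some member of $\Pi$ has both properties, and it is fair. Apply Theorem \ref{thm:main}.
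\end{proof}

\section{A Reduction to Online Linear Optimization}\label{app:olo}

In this appendix the constraints have the form \eqref{eq:lip}, the whole instance is fixed in advance, and $\bar r^t$ is revealed after each round. The class $\Pi$ may be infinite. For $\epsilon\in(0,1]$, call $\pi$ \emph{$\epsilon$-unfair} in round $t$ if $|\pi_i-\pi_j|>d^t_{ij}+\tau+\epsilon$ for some pair.

We are given a base learner that sees $x^t$, outputs $\mu^t\in\Delta[k]$, and then receives $z^t\in\R^k$. We assume that for some $E\ge0$, all sequences, and all $h\in\Pi$,
\begin{equation}\label{eq:base}
\sum_t\ip{z^t}{\mu^t-h(x^t)}\le E+\sum_t\|z^t\|_\infty^2 .
\end{equation}
Exponential weights has this property for the mixtures of a finite class $\mathcal H$, with $E=\log|\mathcal H|$. Online gradient descent has it for policies that are affine in a parameter from a convex body. If the map from parameter to allocation is $1$-Lipschitz from $\ell_2$ to $\ell_1$, then $E$ is half the squared diameter.

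\begin{theorem}
Let $\Lambda=E+\log(4T/\delta)\le T$. There is an algorithm that uses one step of the base learner and $O(k)$ further operations per round, with the following guarantee. For each fair $h\in\Pi$, with probability at least $1-\delta$, the regret to $h$ is $O(\sqrt{\Lambda T})$ and the number of $\epsilon$-unfair rounds is $\tilde O(k^2\sqrt{\Lambda T}/(\tau\epsilon)^2)$.
\end{theorem}

\begin{proof}
We use a path with constant covariance, so that the penalties are linear one-point estimates in the manner of \cite{FKM}. Keep $G$ and $\sigma$, and set
$$N=5/\epsilon,\qquad\omega=\sigma/N,\qquad\beta=\omega/(40G^2),\qquad c=\omega\beta/4,\qquad\gamma=\sqrt{\Lambda/T}.$$
In each round, with probability $1-\gamma$, play the base learner's $\mu$ and set $f=0$ and $g=0$. Otherwise \emph{probe}. Draw $s$ and $\xi$ as before, let $S=\one/k+s\mu+\sigma\xi$, and obtain $\pi$ and $f$ from $S$ as before. Then set
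$$g=\beta(1-s/N)\,f\,\xi\,\mathbb I[\|\xi\|_\infty\le G].$$
In phase $j$, give the base learner $z=\eta_jy+g$, where $y=\one-\bar r$ and $\eta_j=2^{-j}\gamma$. After $\lceil8\Lambda/c\rceil$ flags, restart it and begin the next phase.

Consider a probe. Let $a=h(x^t)$, $\rho(s)=\Pr[f=1\mid s]$ and $p=\Pr[f=1]$. The argument of Lemma \ref{lem:fair} gives $\E[f\ip\xi a\mid s]\le0$. Differentiating the density gives $\E[f\ip\xi\mu\mid s]=\sigma\rho'(s)$. Truncation changes each of these by at most $\max_i\E[|\xi_i|\,\mathbb I[\|\xi\|_\infty>G]]\le1/T$. Integrating by parts and using \eqref{eq:start},
$$\E\ip g{\mu-a}\ge\beta(\omega p-3/T).$$
Let $X=\ip g{a-\mu}+2\|g\|_\infty^2+cf$. Since $\|g\|_\infty\le\beta Gf$, we have $|X|\le3\beta Gf\le1$. Therefore
$$\E[\exp X]\le1+\E X+\E X^2\le1+\frac{3\beta}T+p\,(-\omega\beta+c+11\beta^2G^2)\le1+\frac1T .$$
In rounds without a probe, $X=0$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ the sum of $X$ over each phase is at most $1+\log(4T/\delta)$. Combining this with \eqref{eq:base} and $\|z\|_\infty^2\le2\eta_j^2+2\|g\|_\infty^2$,
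$$\eta_j\sum_{t\text{ in phase }j}\ip{\bar r^t}{h(x^t)-\mu^t}+cF_j\le4\Lambda .$$
As in the proof of Theorem \ref{thm:main}, the allocations $\mu^t$ have total regret at most $4\Lambda/\eta_0=4\sqrt{\Lambda T}$, and the total number of flags is $F=O(\Lambda\log T/c)$. By a Chernoff bound there are at most $2\gamma T+\Lambda=O(\sqrt{\Lambda T})$ probes, except with probability $\delta/4$. This proves the regret bound.

Suppose that $\mu^t$ is $\epsilon$-unfair. In a probe with $s\ge N/2$ and $\|\xi\|_\infty\le G$, the allocation is a mixture that gives $\mu^t$ weight at least $1-5/(4s)\ge1-\epsilon/2$. Each difference $\pi_i-\pi_j$ then moves by at most $\epsilon$, so the auditor objects. Such a round is thus flagged with conditional probability at least $\gamma/4$.

In every round $\E_t\exp(\frac12\E_t[f]-f)\le1$. So, except with probability $\delta/4$, at most $8(F+\Lambda)/\gamma$ rounds have an $\epsilon$-unfair $\mu^t$. Adding the probes, and using $1/c=O(k^2G^4/(\tau\epsilon)^2)$, completes the proof.
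\end{proof}

\end{document}
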